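# Global Optimality in Robust Constrained Reinforcement Learning with Any Number of Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust constrained reinforcement learning seeks a policy that maximizes the worst-case reward while meeting $m$ constraints under every transition model in an uncertainty set. Existing methods with global guarantees take time exponential in $m$ or in the horizon. We avoid both for the $\delta$-contamination set. Let $n$ be the input size, $\gamma$ the discount factor and $K=\gamma\delta/(1-\gamma)$. We compute a finite-memory policy that is within $\epsilon$ of the best stationary policy, in the reward and in every constraint, in time $n^{O(\epsilon^{-2}\log(m+1))}$. For $K\ge3/\epsilon$ the time is $n^{O(\epsilon^{-2})}$, and we prove that the power $2$ is optimal under the Exponential Time Hypothesis. For $K\ge16\epsilon^{-2}\ln(m+1)$ the problem reduces to one ordinary constrained MDP per state, and a primal-dual policy is $\epsilon$-optimal among all policies. For KL-divergence sets, in contrast, the same approximation problem is NP-hard at a constant accuracy.

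## 1 Introduction

A policy trained in a simulator often has to respect many safety and resource limits in an environment that differs from the simulator. Wang, Miao and Zou [1] formalized this as robust constrained reinforcement learning (RL), with the $\delta$-contamination set as their main example. They had expected zero duality gap and a global optimum. They found instead that the robust visitation distributions form a non-convex set, and their primal-dual method is only guaranteed to reach a stationary point.

Later work confirmed the difficulty. The duality gap can be positive [2], and finding a feasible stationary policy is NP-hard [4]. Policies with memory restore convexity, but the standard ways to compute them are expensive. Unrolling the history is exponential in the horizon, and dynamic programming over vectors of promised utilities is exponential in the number $m$ of constraints.

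In this paper, we solve the contamination problem of [1] to any fixed accuracy without either cost. The difficulty depends on $K=\gamma\delta/(1-\gamma)$, the expected number of contaminated transitions in one effective horizon.

| Regime | Running time | Competes with |
|---|---|---|
| all $\gamma,\delta,m$ | $n^{O(\epsilon^{-2}\log(m+1))}$ | stationary policies |
| $K\ge3/\epsilon$ | $n^{O(\epsilon^{-2})}$ | stationary policies |
| $K\ge16\epsilon^{-2}\ln(m+1)$ | polynomial per step | all policies |

Our contributions are as follows.

- **An approximation scheme (Theorem 1).** We reduce robustness to a lower bound on nominal continuation values. It suffices to enforce this bound at random checkpoints and to remember $O(\epsilon^{-2})$ of them. This gives linear programs whose dimensions do not depend on $\gamma$ or $\delta$. For every fixed $\delta$ we obtain a polynomial-time approximation scheme, uniformly in $\gamma$ and $m$.
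- **A matching lower bound (Theorem 2).** Under the Exponential Time Hypothesis (ETH), time $f(\epsilon)n^{O(\epsilon^{-a})}$ is impossible for $a<2$, even when $K\ge3/\epsilon$. This holds whatever kind of policy the algorithm may return.
- **Duality at long horizons (Theorem 3).** The gap between the best robust policy and the worst ordinary constrained MDP in the uncertainty set is $O(\sqrt{\log(m+1)/K})$. A policy that updates its multipliers while it acts attains this bound.
- **The role of the uncertainty set (Proposition 1).** Unless P = NP, there is no polynomial-time approximation scheme for KL-divergence sets of any fixed radius.

The closest earlier work is the following.

**Robust constrained RL.** Kitamura et al. [3] proposed an epigraph method for stationary policies. Its global guarantee relied on a subgradient dominance property that was refuted in [4]. Zhang et al. [6] study mixtures of policies, and observe that under contamination the greedy step uses the smaller discount factor $\gamma(1-\delta)$. Ganguly and Ghosh [5] show that memory helps and give a budget-augmented algorithm for one constraint. Their benchmark is the class of policies that meet the constraint on every trajectory. Set-valued value iteration for multi-objective games [7] handles several objectives by working with sets of dimension $m+1$.

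**Constrained RL.** We build on the occupancy linear program [8]. Lower bounds on continuation values appear as participation constraints in [9]. Updating multipliers during execution was proposed for non-robust problems in [10]. Against an opponent, this is a form of Blackwell approachability [11, 12]. Theorem 3 uses that known technique; what it adds is the explicit value and the discounted error bound.

**Robust RL under model uncertainty.** Rectangular robust MDPs go back to [13, 14]. For stationary policies, our Lemma 1 is essentially the structure used in [15]. We also borrow the sampling nets of [16, 17], and our periodic restarts resemble Baker's shifting technique [18].

## 2 Preliminaries

**Constrained MDP.** There are $S$ states, $A$ actions, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. The reward $c_0$ and the utilities $c_1,\dots,c_m$, with $m\ge1$, form a vector $c(s,a)\in[0,1]^{m+1}$. The thresholds are $b\in[0,1]^m$. All data are rational, with total bit length $n$. Vector inequalities are coordinatewise, and a scalar added to a vector is added to each coordinate.

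Returns are normalized as $(1-\gamma)\sum_t\gamma^tc_i(S_t,A_t)$. For a kernel $\mathsf P$, let $V(\mathsf P)$ be the largest expected reward of a policy whose expected utilities are at least $b$. We set $V(\mathsf P)=-\infty$ if there is none. This value is given by a linear program and is attained by a stationary policy [8].

**Robust MDP.** Each pair $(s,a)$ has a convex set $\mathcal P_s^a$ of next-state distributions. At time $t$, nature sees the states and actions so far and selects an element of $\mathcal P_{S_t}^{A_t}$. Policies may use the history and random coins. The robust values are

$$J_i(\pi)=\inf_{\text{nature}}\ (1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tc_i(S_t,A_t),\qquad 0\le i\le m,$$

with a separate infimum for each $i$. For stationary policies, nature gains nothing from the history [13, 14], so these are the values of [1] after normalization.

The $\delta$-contamination set, with centroid $\mathsf P=(p_s^a)$ and $\delta\in(0,1)$, is

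$$\mathcal P_s^a=\{(1-\delta)p_s^a+\delta q:\ q\in\Delta_{\mathcal S}\}.$$

Equivalently, nature *intervenes* at each step independently with probability $\delta$, and then draws the next state from a distribution $q_t$ of its choice. The agent is not told when this happens.

## 3 Robust Constrained RL

The problem posed in [1] is

$$\mathrm{OPT}=\max_{\pi\text{ stationary}}J_0(\pi)\quad\text{s.t.}\quad J_i(\pi)\ge b_i,\ \ 1\le i\le m.\tag{1}$$

We call a policy $\pi$, stationary or not, an *$\epsilon$-solution* if $J_0(\pi)\ge\mathrm{OPT}-\epsilon$ and $J_i(\pi)\ge b_i-\epsilon$ for all $i\ge1$.

Our lower bounds concern the *$\epsilon$-gap problem*, which is to distinguish two cases:

- **(Y)** Some stationary policy has $J_i\ge b_i$ for all $i\ge1$.
- **(N)** Every policy has $J_i<b_i-\epsilon$ for some $i\ge1$.

Any algorithm that returns certified $\epsilon$-solutions decides this problem. For general uncertainty sets, no efficient algorithm is to be expected.

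**Proposition 1.** *There is an $\epsilon_0>0$ such that, for every fixed $\varrho>0$, the $\epsilon_0$-gap problem is NP-hard for the sets $\mathcal P_s^a=\{q:\mathrm{KL}(q\|p_s^a)\le\varrho\}$.*

Under contamination, it is still necessary to let the output use memory.

**Proposition 2.** *Fix rational $\gamma,\delta\in(0,1)$. There is an $\epsilon>0$ such that finding a stationary $\epsilon$-solution of a feasible $\delta$-contamination instance is NP-hard, even for $m=2$.*

## 4 $\delta$-Contamination Uncertainty Set

Set

$$\beta=\gamma(1-\delta),\qquad K=\frac{\gamma\delta}{1-\gamma},\qquad \alpha=\frac{\gamma\delta}{1-\beta}=\frac K{1+K}.$$

Let $h$ be a history that ends with the arrival at a state, including the coins the policy has tossed so far. The *nominal continuation value* is

$$u^\pi(h)=(1-\beta)\,\mathbb E_{\mathsf P}\sum_{j\ge0}\beta^jc(S_j,A_j)\in[0,1]^{m+1}.$$

Here $\pi$ is run onward from $h$ under the centroid, and $j$ counts steps from the end of $h$. This is defined even if $h$ has probability zero. During a run, we write $u_t(s')$ for the value that results if $S_{t+1}=s'$.

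**Lemma 1.** *For every policy and every strategy of nature,*

$$(1-\gamma)\,\mathbb E\sum_t\gamma^tc(S_t,A_t)=(1-\alpha)u^\pi(\rho)+\alpha(1-\gamma)\sum_t\gamma^t\,\mathbb E\sum_{s'}q_t(s')u_t(s').\tag{2}$$

*In particular, for stationary $\pi$,*

$$J_i(\pi)=(1-\alpha)u_i^\pi(\rho)+\alpha\min_su_i^\pi(s).\tag{3}$$

So we can match a stationary policy by matching its starting value $w=u^\pi(\rho)$ and keeping all continuation values above its *floor* $y=\min_su^\pi(s)$. Over a short stretch of time, little utility is collected. A floor that holds at all possible ends of the stretch therefore nearly holds throughout it, even after a transition of tiny probability. This is why a few checkpoints suffice.

**The linear program.** For $\epsilon\in(0,1)$, let

$$\eta=\frac1{\lceil5/\epsilon\rceil},\qquad\phi=1-\eta,\qquad D=\eta^{-2},\qquad\nu=\frac{\phi(1-\beta)}{1-\phi\beta}\in(0,1).$$

A *record* is a list of states $\omega=(j;s^j,\dots,s^d)$ with $0\le j\le d\le D$ and $j<D$. Its depth is $d(\omega)=d$ and its last state is $s(\omega)=s^d$. It is a *root* if $j=d$. Appending a state $s$ gives the record $\omega s$.

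The program $\mathrm{LP}(w,y)$ has nonnegative variables $x(\omega)$, $z(\omega,s)$, $f(\omega,s,a)$ and vector variables $G(\omega)$. We set $x=1$ at roots and $G=0$ at depth $D$. For $d(\omega)<D$ we impose

$$\begin{aligned}
z(\omega,s)&=x(\omega)\mathbf 1\{s=s(\omega)\}+\beta\sum_{s',a'}f(\omega,s',a')\,p_{s'}^{a'}(s),\\
\sum_af(\omega,s,a)&=(1-\nu)z(\omega,s),\qquad x(\omega s)=\nu z(\omega,s),\\
G(\omega)&=(1-\beta)\sum_{s,a}f(\omega,s,a)c(s,a)+\sum_sG(\omega s),
\end{aligned}\tag{4}$$

and

$$G(\omega)\ge x(\omega)\big(y-\phi^{D-d(\omega)}\big),\qquad\sum_s\rho(s)\,G((0;s))\ge w-\phi^D.\tag{5}$$

There are $O(D^2S^{D+2}Am)$ variables and constraints. A solution defines the following policy.

> **Algorithm 1: Checkpoint policy**
>
> Start with $\omega=(0;S_0)$. On arriving at a state $s$:
>
> 1. If $z(\omega,s)=0$, replace $\omega$ by the root $(d(\omega);s)$.
> 2. Toss a coin with heads probability $\nu$ until it shows tails. On each head, replace $\omega$ by $\omega s$. Whenever the depth reaches $D$, replace $\omega$ by $(0;s)$.
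> 3. Play $a$ with probability $f(\omega,s,a)/((1-\nu)z(\omega,s))$.

**Lemma 2.**

*(a) If a stationary $\pi$ has $u^\pi(\rho)\ge w$ and $u^\pi(s)\ge y$ for all $s$, then $\mathrm{LP}(w,y)$ is feasible.*

*(b) If $y\le1$ and $\mathrm{LP}(w,y)$ is feasible, then the checkpoint policy has $J\ge(1-\alpha)w+\alpha y-2\eta$.*

The floor cannot be made a variable, because it multiplies $x$ in (5). However, (3) determines the floor we need from $u^\pi(\rho)$, which lies in the convex hull of the $SA$ vectors $c(s,a)$. We search a net $\mathcal N$ of this hull. If $K\ge3/\epsilon$, let $\mathcal N$ contain only $(\frac12,\dots,\frac12)$. Otherwise let it consist of all averages of $\lceil\eta^{-2}\ln(2m+2)\rceil$ vectors $c(s,a)$, with repetition allowed.

> **Algorithm 2: Approximation scheme**
>
> For $v_0=1,1-\eta,\dots,0$, and for each $\hat w\in\mathcal N$:
>
> 1. Set $v=(v_0,b)$, $\ w=\hat w-\eta/(1-\alpha)$ and $y=(v-(1-\alpha)\hat w-\eta)/\alpha$.
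> 2. If $y\le1$ and $\mathrm{LP}(w,y)$ is feasible, return its checkpoint policy.
>
> If nothing is returned, report that (1) is infeasible.

**Theorem 1.** *Every policy returned by Algorithm 2 has $J_i\ge b_i-\epsilon$ for all $i\ge1$. If (1) is feasible, the algorithm returns an $\epsilon$-solution that uses $O(\epsilon^{-2}\log(2S))$ bits of mem&#8203;ory. The running time is $n^{O(\epsilon^{-2}\log(m+1))}$, and it is $n^{O(\epsilon^{-2})}$ if $K\ge3/\epsilon$. The implied constants are absolute.*

**Corollary 1.** *Suppose that (1) is feasible.*

*(a) For fixed $\delta$ and $\epsilon$, an $\epsilon$-solution can be computed in polynomial time, with $\gamma$ and $m$ part of the input.*

*(b) Suppose some stationary policy has $J_i\ge b_i+\zeta$ for all $i\ge1$, for a known $\zeta\ge\epsilon$. Then two runs of Algorithm 2 give an exactly feasible policy with $J_0\ge\mathrm{OPT}-\epsilon(1+1/\zeta)$.*

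*(c) If the centroid is unknown, then $O\big(\frac{S+\log(SA/\vartheta)}{(1-\beta)^2\epsilon^2}\big)$ independent samples of each $p_s^a$ give a $2\epsilon$-solution with probability at least $1-\vartheta$.*

Since $1-\beta\ge\delta$, the sample size in (c) is bounded independently of $m$ and $\gamma$.

The memory depth $\epsilon^{-2}$ is a product of two factors. We use about $1/\epsilon$ checkpoints per $1/(1-\beta)$ steps, and we erase them after about $1/\epsilon$ such periods. The next theorem shows that no algorithm can save a power of $1/\epsilon$ in the exponent.

**Theorem 2.** *Assume ETH. For every $a<2$ and all computable functions $f$ and $K_0$, the $\epsilon$-gap problem for contamination sets cannot be solved in time $f(\epsilon)\,n^{O(\epsilon^{-a})}$, even on instances with $K\ge K_0(\epsilon)$.*

The proof makes the agent write an assignment to $\Theta(\epsilon^{-2})$ variables, of which the state stores only the latest. Nature uses its interventions to open consistency checks that the agent cannot detect. The payments of these checks telescope into a single test of the whole assignment.

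Once $K$ is also large compared with $\log m$, the problem becomes much easier. Let $\mathsf P_s$ be the kernel in which every intervention leads to $s$, and set

$$V^\dagger=\min_sV(\mathsf P_s),\qquad\Delta=\frac1{1+K}+2\sqrt{\frac{\ln(m+1)}{1+K}}.$$

> **Algorithm 3: Primal-dual policy**
>
> Set $v=(V^\dagger,b)$ and $\xi=\sqrt{(1-\gamma)(1-\beta)\ln(m+1)}$. Let $\lambda_0$ be uniform on $\{0,\dots,m\}$. At time $t$:
>
> 1. Play an optimal action of the ordinary MDP with kernel $\mathsf P$, discount factor $\beta$ and reward $\lambda_t\cdot c$.
> 2. Set $\lambda_{t+1,i}\propto\lambda_{t,i}\exp\big(-\xi(c_i(S_t,A_t)-v_i)\big)$, normalized to sum to $1$.

**Theorem 3.** *Every policy with $J_i\ge b_i$ for all $i\ge1$ has $J_0\le V^\dagger$. Conversely, if $V^\dagger>-\infty$, then Algorithm 3 has $J\ge(V^\dagger,b)-\Delta$. We have $\Delta\le\epsilon$ whenever $K\ge16\epsilon^{-2}\ln(m+1)$.*

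Suppose some policy meets all constraints with margin $\zeta>0$. Follow it with probability $\Delta/(\Delta+\zeta)$, and follow Algorithm 3 otherwise. This mixture is exactly feasible and has $J_0\ge V^\dagger-\Delta(1+1/\zeta)$. Moreover, $V^\dagger$ is an upper bound on the Lagrangian dual value of [1], since robust values are at most the values under each $\mathsf P_s$. Hence the zero duality gap expected in [1] holds for policies with memory in the limit $K/\log(m+1)\to\infty$.

## 5 Conclusion

Robust constrained RL under $\delta$-contamination can be solved globally to any fixed accuracy, with any number of constraints and at any horizon. The running time is always quasi-polynomial, and it is polynomial if $\delta$ is fixed or $K\ge3/\epsilon$. In the latter regime, the optimal exponent is $\epsilon^{-2+o(1)}$ under ETH.

**Limitations:** We do not know whether the factor $\log(m+1)$ in Theorem 1 is needed when $\delta$ and $1-\gamma$ are small and comparable. That theorem competes with stationary policies only, and its linear programs are too large for practical use. Theorem 2 uses nature's ability to react to the history. Total variation sets are not covered.

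# Appendix

## A Proof of Lemma 1

Write $c_t=c(S_t,A_t)$ and $p_t=p_{S_t}^{A_t}$. Let $U_t$ be the nominal continuation value on arrival at time $t$, so that $U_{t+1}=u_t(S_{t+1})$. By definition,

$$\mathbb EU_t=(1-\beta)\mathbb Ec_t+\beta\,\mathbb E[p_t\cdot u_t].$$

The true transition law gives

$$\gamma\,\mathbb EU_{t+1}=\beta\,\mathbb E[p_t\cdot u_t]+\gamma\delta\,\mathbb E[q_t\cdot u_t].$$

Subtract these, multiply by $\gamma^t$ and sum over $t$:

$$(1-\beta)\sum_t\gamma^t\mathbb Ec_t=u^\pi(\rho)+\gamma\delta\sum_t\gamma^t\mathbb E[q_t\cdot u_t].$$

Multiplying by $1-\alpha=(1-\gamma)/(1-\beta)$ gives (2). For stationary $\pi$ we have $u_t=u^\pi$, and nature minimizes coordinate $i$ by always choosing a minimizer of $u_i^\pi$. ∎

## B Proof of Lemma 2

From any moment just before a toss, let $\tau$ be the number of actions played before the next head. Then

$$\mathbb E\beta^\tau=\frac{\nu}{1-\beta(1-\nu)}=\phi.\tag{6}$$

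**(a)** From each root, run $\pi$ under $\mathsf P$. Toss the coins and extend the record as in step 2, stopping at depth $D$. Define the variables as expected $\beta$-discounted counts:

- $x(\omega)$ counts the creation of $\omega$;
- $z(\omega,s)$ counts tosses at $s$ with record $\omega$;
- $f(\omega,s,a)$ counts plays of $a$ there.

These satisfy (4), with $G$ defined by its last line. Since $\pi$ is stationary, $x(\omega)u^\pi(s(\omega))$ is $(1-\beta)$ times the expected discounted utility collected after $\omega$ is created. The part collected before depth $D$ is $G(\omega)$. By (6), the rest is at most $x(\omega)\phi^{D-d(\omega)}$. This gives both inequalities in (5).

**(b)** After step 1 we have $z(\omega,s)>0$. Heads preserve this, because $z(\omega s,s)\ge x(\omega s)=\nu z(\omega,s)$ and roots have $x=1$. So the policy is well defined. By the first line of (4), transitions drawn from $\mathsf P$ also preserve it. Thus step 1 never applies after such a transition.

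*Values at checkpoints.* Fix $\omega$ with $x(\omega)>0$ and $d(\omega)<D$. Start the policy at $s(\omega)$ with record $\omega$, under $\mathsf P$. Consider the discounted counts of tosses at each state, up to and including the next head. They solve the same linear system as $z(\omega,\cdot)/x(\omega)$, and the solution is unique since $\beta(1-\nu)<1$.

By backward induction on the depth, the normalized utility collected before depth $D$ is $G(\omega)/x(\omega)$. Later utilities are nonnegative. So by (5), the nominal continuation value at $\omega$ is at least

$$y-\phi^{D-d(\omega)}.\tag{7}$$

This also holds at depth $D$, because $y\le1$. Likewise, $u^\pi(\rho)\ge w-\phi^D\ge w-\eta$.

*Values after an arbitrary transition.* Let $d_t$ be the depth when action $A_t$ is played. Whatever the next state is, step 1 leaves the depth unchanged. Discard the utility collected before the next head and apply (6) and (7). For every $s'$,

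$$u_t(s')\ge\phi\big(y-\phi^{D-d_t-1}\big)\ge y-\eta-\phi^{D-d_t}.\tag{8}$$

*Averaging over time.* The depth $d_t$ is the number of heads so far modulo $D$, so nature cannot influence it. Let $T$ be independent of the run, with $\Pr(T=t)=(1-\gamma)\gamma^t$. The number of heads before action $T$ is geometric, because each tails is the last one with probability $1-\gamma$. Hence $\Pr(d_T=d)$ is nonincreasing on $\{0,\dots,D-1\}$, while $\phi^{D-d}$ is increasing. Chebyshev's sum inequality gives

$$\mathbb E\phi^{D-d_T}\le\frac1D\sum_{j=1}^D\phi^j\le\frac1{\eta D}=\eta.$$

Substituting (8) into (2), we obtain

$$J\ge(1-\alpha)(w-\eta)+\alpha(y-2\eta)\ge(1-\alpha)w+\alpha y-2\eta.\qquad∎$$

## C Proof of Theorem 1 and Corollary 1

**Theorem 1.** Every pair tried by the algorithm satisfies $(1-\alpha)w+\alpha y=v-2\eta$. By Lemma 2(b), a returned policy has $J\ge v-4\eta$.

Let $\pi^*$ be optimal for (1). We claim that some $\hat w\in\mathcal N$ satisfies

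$$(1-\alpha)\|\hat w-u^{\pi^*}(\rho)\|_\infty\le\eta.\tag{9}$$

If $K\ge3/\epsilon$, then $1-\alpha\le\epsilon/3\le2\eta$, so the single point of $\mathcal N$ works. Otherwise, note that $u^{\pi^*}(\rho)$ is the mean of $c(s,a)$ under a distribution on pairs. Average $\lceil\eta^{-2}\ln(2m+2)\rceil$ independent samples. By Hoeffding's inequality and a union bound, the average is within $\eta$ of the mean in all coordinates with positive probability.

Let $v_0$ be $\mathrm{OPT}$ rounded down to the grid, so that $J(\pi^*)\ge v$. By (9) and (3), $u^{\pi^*}(\rho)\ge w$ and

$$\alpha\min_su^{\pi^*}(s)\ge v-(1-\alpha)u^{\pi^*}(\rho)\ge\alpha y.$$

Thus $y\le1$, and $\mathrm{LP}(w,y)$ is feasible by Lemma 2(a). The algorithm stops at this $v_0$ or a larger one, so $J_0\ge\mathrm{OPT}-5\eta\ge\mathrm{OPT}-\epsilon$.

It solves at most $(1+1/\eta)|\mathcal N|$ linear programs, each of bit length $n^{O(D)}$. We have $|\mathcal N|\le(SA)^{O(D\log(m+1))}$, and $|\mathcal N|=1$ if $K\ge3/\epsilon$. The policy's memory is a single record. ∎

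**Corollary 1(a).** If $K\ge3/\epsilon$, use Theorem 1. Otherwise $1/(1-\gamma)\le1+3/(\delta\epsilon)$, so $T=\lceil\ln(1/\epsilon)/(1-\gamma)\rceil$ is bounded by a constant. Truncating after $T$ actions lowers each robust value by at most $\epsilon$.

Represent a policy by its realization plan [19]. That is, $x(h,a)\ge0$, with $\sum_ax(s,a)=1$ for initial histories and $\sum_{a'}x(has',a')=x(h,a)$. Introduce vectors $W(h,a)$, write $W(h)=\sum_aW(h,a)$, and set $W=0$ after $T$ actions. For $h$ ending at $s$, and for all $a$ and $s''$, require

$$W(h,a)\le(1-\gamma)x(h,a)c(s,a)+\beta\sum_{s'}p_s^a(s')W(has')+\gamma\delta\,W(has'').$$

By backward induction, the largest feasible $W(s)$ is the truncated robust value from $s$. Maximize $\sum_s\rho(s)W_0(s)$ subject to $\sum_s\rho(s)W_i(s)\ge b_i-\epsilon$. This linear program has size $n^{O(T)}$ and gives an $\epsilon$-solution.

**(b)** Run Algorithm 2 with thresholds $b$ and with thresholds $b+\zeta$. At time $0$, select the second policy with probability $\epsilon/\zeta$. The robust values of a mixture are at least the mixture of the robust values, which gives the claim.

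**(c)** With the stated probability, all empirical rows are within $(1-\beta)\epsilon$ of the true rows in $\ell_1$. Couple the two chains step by step. This shows that every nominal continuation value, of any policy, changes by at most $\epsilon/2$.

By (3), $\pi^*$ loses at most $\epsilon/2$ in the empirical model. Run Algorithm 2 there with thresholds $b-\epsilon/2$. In the true model, (8) and the bound on $u^\pi(\rho)$ lose at most $\epsilon/2$, and the law of $d_t$ is unchanged. Now (2) gives a total error of at most $2\epsilon$. ∎

## D Proof of Theorem 2

We use the following result.

**Fact [20, 21].** *Assume ETH. There is a $\kappa>0$ such that, for every $a'<1$ and every computable $F$, no algorithm running in time $F(N)|\Sigma|^{O(N^{a'})}$ solves the following problem. Given $N$ variables over an alphabet $\Sigma$ and $O(N)$ binary constraints, distinguish satisfiable instances from those in which every assignment violates at least a $\kappa$ fraction of the constraints.*

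We call these binary constraints *edges*. By the standard expander replacement [22], we may assume that the constraint graph is regular, at the cost of constant factors in $N$ and $\kappa$. We also assume that $N\ge2$, that each edge has a satisfying pair, and that $\Sigma\subseteq\mathbb F_2^\ell$ with $2^\ell\le2|\Sigma|$.

We construct utilities in $[-1,1]$ with thresholds $0$. Mapping them affinely to $[0,1]$ halves the gap. For an arbitrary integer $C\ge1$, set

$$k=\lceil\sqrt N\rceil,\quad L=N+3k+2,\quad\delta=\frac1k,\quad\gamma=1-\frac1{CL},\quad\mu=\frac N{k^2}\le1.$$

Then $K=\gamma\delta CL\ge C$.

**Nominal dynamics.** A dummy initial state is followed by $C$ rounds of $L$ steps, and then by an absorbing state. Both extra states have zero utility. We write $\tau\in\{1,\dots,CL\}$ for global time and $t\in\{0,\dots,L-1\}$ for time within a round.

On each arrival in a round, a uniform edge $e$ and a uniform *token* $Z_\tau\in\mathbb Z_k\times\mathbb F_2^N$ are drawn independently. The state consists of $\tau$, all tokens so far, the current edge and one stored symbol $\sigma_t$. An action has four parts:

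- a symbol $\sigma_{t+1}$, which is stored in the next state;
- a bit $a_t$, where $a_t=1$ *accepts* the stored symbol;
- a symbol $\sigma'_{t-k}$, meant as a repetition of $\sigma_{t-k}$;
- a satisfying pair for the current edge.

For $v\in[N]$, we regard $\sigma_v$ as the value written for variable $v$. Symbols with other indices do not affect the utilities.

**Checks.** Given functions $g_v:\Sigma\to\{0,1\}$ for $v\in[N]$, define

$$R_{t'}(j)=\frac\mu2\sum_vg_v(\text{symbol given for }v\text{ at time }t')\in[0,1].$$

The sum is over the endpoints $v\le j$ of the edge at time $t'$.

For $0\le t\le N+k$, *check $t$* is the following schedule of payments. Checks with other indices are empty.

1. Pay $-1$ at time $t$, and $a_{t+1}$ at time $t+1$.
2. If $t\in[N]$, pay $-a_tg_t(\sigma_t)$ at time $t$, and $g_t(\sigma'_t)$ at time $t+k$.
3. For each $v\in(t-k,t]\cap[N]$, pay $-g_v(\sigma'_v)/k$ at time $v+k$.
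4. Pay $-R_{t'}(t-k)$ at each time $t'\in(t,t+k]$, and $R_{t'}(t)$ at each time $t'\in(t+k,t+2k]$.
5. Pay $-1$ at time $t$, and $1$ at time $t+2k+1$.

All payments fall within the round. The net payment at any step has absolute value at most $4$, and depends only on the current state, the action and the $g_v$.

**Utilities.** There is one constraint for each *type* $i=(r,Y_1,\dots,Y_{CL})$, where $r\in\mathbb F_2^\ell$ and $Y_\tau\in\mathbb Z_k\times\mathbb F_2^N$. Write $Z_\tau-Y_\tau=(o_\tau,M_\tau)$. If $o_\tau=0$, type $i$ *opens* the check at global time $\tau$, with

$$g_v(\sigma)=\langle r,\sigma\rangle+M_\tau(v)\pmod2.$$

Opening a check cancels the remaining payments of the previous one.

Let $\bar\beta=\beta(1-1/k)$. If the latest opening up to time $\tau$ was at time $\tau_0$, the utility of type $i$ at time $\tau$ is

$$4^{-11}\,\gamma^{-\tau_0}\,\bar\beta^{-(\tau-\tau_0)}\times(\text{payment of that check at time }\tau).\tag{10}$$

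If there has been no opening, it is zero. This is a function of the state and the action. It lies in $[-1,1]$, since $\gamma^{-\tau_0}\le4$ and $\bar\beta^{-(2k+1)}\le(1-1/k)^{-9k}\le4^9$.

**Satisfiable instances give (Y).** Let $x$ be a satisfying assignment, extended by a fixed default symbol outside $[N]$. Consider the stationary policy that:

- writes $x_{t+1}$;
- accepts exactly when $\sigma_t=x_t$;
- repeats $x_{t-k}$;
- answers each edge according to $x$.

We claim that, from every state and under the nominal dynamics, the expected sum of the remaining payments of any check is nonnegative.

For item 1, the symbol written at time $t$ is accepted at time $t+1$, so the first payment is refunded. For item 2, the negative payment is either $0$ or $-g_t(x_t)$, and the later positive payment is $g_t(x_t)$.

For items 3 and 4, regularity implies that a block of $k$ terms $R_{t'}(j)$ has expectation $k^{-1}\sum_{v\in[N],\,v\le j}g_v(x_v)$. So the negative and positive payments balance in expectation, and all negative ones come first. Knowing the current edge changes the expected remaining sum by at most $1$. This matters only at times in $(t,t+2k]$, when the remaining sum of item 5 equals $1$. The claim follows.

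The policy ignores the tokens, and a check survives each nominal step with probability $1-1/k$. By (10), its nominal $\beta$-discounted contribution is a positive multiple of its expected remaining payments. This applies to the current check and to every later one. Hence $u_i^\pi(s)\ge0$ for all $i$ and $s$, and (3) gives $J_i\ge0$.

**Far-from-satisfiable instances give (N).** Fix any policy. Against type $i$, let nature act as follows when it intervenes. It makes the nominal transition, except that it sets the new token so that $o_\tau=0$ and

$$M_\tau(v)=1+\langle r,\sigma_v\rangle\pmod2$$

for every variable $v$ already written in the round. It sets the other coordinates of $M_\tau$ to zero. We call the resulting check *aligned*. Check $t$ uses only the variables $v\le t$, which have been written by then. So all aligned checks in a round use the same functions,

$$g_v(\sigma)=1+\langle r,\sigma+\sigma_v\rangle\pmod2.\tag{11}$$

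Now draw the type uniformly. Each $Y_\tau$ is fresh and uniform. Therefore $Z_\tau$ is uniform even given the past, $r$, the intervention indicator and $(o_\tau,M_\tau)$. It follows that the joint law can be generated in the following order:

1. Run the policy under the nominal dynamics.
2. Draw $r$ and all intervention indicators independently of this trajectory.
3. Set $(o_\tau,M_\tau)$ as above at interventions, and draw it uniformly and independently at all other times.

At each time, an aligned check opens with probability $\delta$, and a check with uniform $M_\tau$ opens with probability $(1-\delta)/k$. Either one survives $j$ further steps with probability $(\bar\beta/\gamma)^j$, independently of the trajectory and $r$. This probability and the discount cancel the factors $\gamma^{-\tau_0}\bar\beta^{-j}$ in (10).

One round therefore contributes

$$4^{-11}\Big(\delta\,\mathbb E X_{\rm al}+\frac{1-\delta}{k}\,\mathbb E X_{\rm un}\Big)\tag{12}$$

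to $\mathbb E\sum_\tau\gamma^\tau c_i$. Here $X_{\rm al}$ is the sum of all payments of all checks in the round, evaluated with aligned functions. The sum $X_{\rm un}$ is the same with uniform $M_\tau$.

With uniform $M_\tau$, each value $g_v(\sigma)$ has mean $1/2$. Items 3 and 4 then cancel in expectation, so

$$\mathbb EX_{\rm un}=\mathbb E\Big[\sum_{t=0}^{N+k}(a_{t+1}-1)+\frac12\sum_{t=1}^N(1-a_t)\Big]\le0.$$

For aligned checks, the payments telescope in two ways:

- Each $g_v(\sigma'_v)$ is paid once in item 2. It is charged with weight $1/k$ in item 3 of each of the checks $v,\dots,v+k-1$.
- The positive part of item 4 in check $t$ cancels the negative part in check $t+k$. The negative part is zero for $t<k$.

Since $g_v(\sigma_v)=1$, we get

$$X_{\rm al}=\sum_{t=0}^{N+k}(a_{t+1}-1)-\sum_{t=1}^Na_t+B\le-N+B,\qquad B=\sum_{t=N+1}^{N+k}\ \sum_{t'=t+k+1}^{t+2k}R_{t'}(N).$$

The $k^2$ terms of $B$ use edges drawn after $\sigma_1,\dots,\sigma_N$ have been written. Each such edge is violated by this assignment with probability at least $\kappa$. In that case, the agent's satisfying pair differs from the written values at some endpoint. By (11), the value of $g_v$ at that endpoint has mean $1/2$ over $r$. Hence

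$$\mathbb EB\le k^2\mu(1-\kappa/4)=N(1-\kappa/4),\qquad\mathbb EX_{\rm al}\le-\kappa N/4.$$

Sum (12) over the $C$ rounds and multiply by $1-\gamma$. Using $L\le6N$, the average of $J_i$ over the types is at most

$$-4^{-11}\,\frac{\kappa N}{4kL}\le-\frac{4^{-11}\kappa}{24k}.$$

After rescaling the utilities, (N) holds with $\epsilon=4^{-11}\kappa/(50k)=\Theta(N^{-1/2})$.

**Size of the reduction.** Choose an integer $C\ge K_0(\epsilon)$. The instance has size $F_1(N)|\Sigma|^{O(1)}$ for a computable $F_1$, and it can be built in that time. An algorithm running in time $f(\epsilon)n^{O(\epsilon^{-a})}$ would solve the problem in the Fact in time $F(N)|\Sigma|^{O(N^{a/2})}$. For $a<2$, this is a contradiction. ∎

## E Proof of Theorem 3

Each $\mathsf P_s$ belongs to the uncertainty set, which gives the first claim.

Let $\Phi(s,\lambda)=\max_\pi\lambda\cdot u^\pi(s)\in[0,1]$ for probability vectors $\lambda$. For each $s$, some stationary policy has value at least $v$ under $\mathsf P_s$. By (2), it satisfies $(1-\alpha)u^\pi(\rho)+\alpha u^\pi(s)\ge v$. Therefore

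$$\alpha\Phi(s,\lambda)\ge\lambda\cdot v-(1-\alpha)\qquad\text{for all }s\text{ and }\lambda.\tag{13}$$

Put $g_t=c(S_t,A_t)-v\in[-1,1]^{m+1}$. The derivative of the exponential update with respect to its step size has $\ell_1$ norm equal to a mean absolute deviation of $g_t$, which is at most $1$. Hence $\|\lambda_{t+1}-\lambda_t\|_1\le\xi$, and so $|\Phi(s,\lambda_{t+1})-\Phi(s,\lambda_t)|\le\xi/2$.

Write $\Phi_t=\Phi(S_t,\lambda_t)$. The action $A_t$ satisfies the Bellman equation

$$\Phi_t=(1-\beta)\lambda_t\cdot c(S_t,A_t)+\beta\,p_t\cdot\Phi(\cdot,\lambda_t).$$

Consequently,

$$(1-\beta)\,\mathbb E[\lambda_t\cdot c(S_t,A_t)]\ge\mathbb E\Phi_t-\gamma\,\mathbb E\Phi_{t+1}-\frac\xi2+\gamma\delta\,\mathbb E[q_t\cdot\Phi(\cdot,\lambda_t)].$$

Apply (13) with $\gamma\delta=\alpha(1-\beta)$, and sum with weights $\gamma^t$. Since $\Phi_0\ge0$,

$$(1-\gamma)\sum_t\gamma^t\,\mathbb E[\lambda_t\cdot g_t]\ge-(1-\alpha)-\frac\xi{2(1-\beta)}.\tag{14}$$

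The regret bound for exponential weights [23, Theorem 2.2] states that, for every $i$ and $T$,

$$\sum_{t=0}^T(\lambda_t\cdot g_t-g_{t,i})\le\frac{\ln(m+1)}\xi+\frac{\xi(T+1)}2.$$

Multiply by $(1-\gamma)^2\gamma^T$, sum over $T$, and combine with (14):

$$v_i-J_i\le(1-\alpha)+\frac\xi{1-\beta}+\frac{(1-\gamma)\ln(m+1)}\xi=\Delta.$$

If $K\ge16\epsilon^{-2}\ln(m+1)$, each of the two terms defining $\Delta$ is at most $\epsilon/2$. ∎

## F Proofs of Propositions 1 and 2

**Proposition 1.** Consider 3-CNF formulas with $N$ variables, each occurring in exactly five of the $5N/3$ clauses. For some $\kappa>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a $\kappa$ fraction of the clauses [24].

A *switch* consists of an odd number of fair coin transitions, with states counting the heads, and exits according to the majority. Nature cannot leave the nominal support, but it can bias each coin by a constant depending on $\varrho$. With $O_\varrho(\log N)$ coins per switch, it can steer all switches along a path of the construction below with total failure probability at most $1/N$.

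Create an absorbing sink for each literal. For each variable in turn, the agent picks one of its two literals. A switch then leads either to that literal's sink or onward. After the last variable, a binary tree of switches selects a clause. The agent picks a literal of that clause and moves to its sink.

Use two copies of this construction, each with initial probability $1/2$. For each literal $l$, let $c_l=0$ at the sink of $l$ in the first copy and at the sink of $\neg l$ in the second. Let $c_l=1$ elsewhere, and set $b_l=1/2$. Choose $\gamma=1-1/(NT)$, where $T$ bounds the time needed to reach a sink.

If the agent follows a satisfying assignment, only sinks of true literals can be reached. Each utility then has value $1$ in one copy, so (Y) holds.

In the other case, fix a policy and a copy. To reach the sink of $l$, nature steers there if the agent picks $l$, and otherwise steers onward. At the end, it aims at the clause that makes this sink most likely.

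The agent picks $N$ literals along the chain, and these leave at least $5\kappa N/3$ clauses violated. At each violated clause it must pick a literal that it has not picked before, and each literal lies in at most five clauses. So the probabilities of reaching the sinks, each under its own strategy of nature, sum to at least $(1-1/N)^2(N+\kappa N/3)$. The average robust value is therefore at most

$$1-(1-1/N)^3\Big(\frac12+\frac\kappa6\Big)<\frac12-\frac\kappa{12}$$

for large $N$. Thus (N) holds with $\epsilon_0=\kappa/12$. ∎

**Proposition 2.** We reduce from monotone 3-SAT, in which all literals of a clause have the same sign [25]. Index two utilities by the truth values, with unit vectors $e_0$ and $e_1$, and use thresholds $0$.

The initial state is absorbing and has zero utility. At the state of a variable, action $j$ pays $e_j$ and moves to the absorbing state. At the state of a clause of sign $j$, the agent receives $-\beta e_j$ and moves to a variable of its choice from the clause.

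A satisfying assignment gives a stationary policy with $u^\pi\ge0$ at all states. It is feasible by (3).

Suppose the formula is unsatisfiable, and fix a stationary policy. Round each variable to its more likely action. Some clause, of sign $j$ say, is violated, so each of its variables plays $j$ with probability at most $1/2$. At that clause, $u_j^\pi\le-\beta(1-\beta)/2$. By (3), $J_j\le-\alpha\beta(1-\beta)/2$. After rescaling the utilities to $[0,1]$, any $\epsilon<\alpha\beta(1-\beta)/4$ separates the two cases. ∎
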